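# Undoing a Graph Convolution in the First Layer Takes $2\log^* n$ Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Graph Convolutional Network (GCN) averages the features over each neighbourhood before it applies any non-linearity. For XOR-type Gaussian features coupled with a stochastic block model, this first average is known to collapse the class means. We ask whether later convolutions can undo it, and how many are needed. We consider $n$ nodes, features that are not almost noiseless, and expected degree between $\log^2 n$ and $n^{o(1/\log^* n)}$, where $\log^*$ is the iterated logarithm. First, we show that a GCN with $2\log^* n+O(1)$ convolutions classifies all nodes down to the information-theoretic threshold. Second, when the block model is below its own exact recovery threshold, this number is optimal up to the additive constant, for all widths and weights. Above that threshold, six convolutions suffice. Finally, for well-separated features on an uninformative graph, we compute the exact limiting error for every fixed number of convolutions.

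## 1 Introduction

In node classification, a learner has two sources of information about a node: its own features and its position in a graph. The GCN [11] combines them by averaging over neighbourhoods in every layer, including the first. Its non-linearities therefore never see the features of an individual node.

Baranwal, Fountoulakis and Jagannath [5] introduced a model, the XOR-CSBM, in which this matters. They proved that convolutions in the second or third layer improve the classification threshold. They also showed that a convolution in the first layer collapses the class means, and excluded that placement from their main theorem. However, a node contributes to the averages of all its neighbours, and the next convolution sends those averages back to it. This suggests a question: *can later convolutions undo the first one, and how many does it take?*

**Related work.** The contextual stochastic block model [9] has been used to study one convolution [4], repeated convolutions [19, 20], and message passing at bounded degree [3, 6]. In those works, either the class means differ or the classifier has access to individual features. Exact recovery thresholds are known for the block model [1, 15] and for its coupling with a two-component Gaussian mixture [2]. Wang and Wang [18] reach the threshold for such mixtures with a GCN whose self-loops are reweighted. We borrow from this literature the idea of finishing with a weighted vote.

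The benefit of keeping a node's features apart from those of its neighbours was stressed in [22]. For fixed labelled inputs, even an invertible aggregation can increase the width needed by a readout [17]. We are not aware of an earlier determination of the depth needed to reverse an aggregation on random data.

Recovering signs from sparse sums is the multi-user detection problem studied by Montanari and Tse [14]. Our decoder uses interference cancellation from that field, and the recursion in Theorem 3 is their equation (18) at unit load and zero noise. An iterated logarithm appears in the work of Hajek, Wu and Xu [10], as a sufficient number of belief propagation steps for finding a hidden community. Our network construction follows the principle that graph networks with node identifiers simulate local algorithms [13], and uses the power-sum encoding of [21].

**Our contributions.** We study networks that have a convolution in the first layer.

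1. We show that $2\log^* n+O(1)$ convolutions reach the information-theoretic threshold for perfect classification.
2. We prove a matching lower bound when the graph is below its exact recovery threshold. Wherever the task is solvable in that regime, two convolutions suffice if neither is in the first layer. Placement can thus change the required number by an unbounded factor.
3. For well-separated features on an uninformative graph, we determine the best error for each fixed number of convolutions. For example, two convolutions cannot get below $26.6\%$, although a network that ignores the graph has vanishing error.

Section 2 describes the model and the networks, and Section 3 states the results. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 The data model

Let $s_i,\eta_i$, $i\in[n]$, be independent uniform signs, where $s_i$ is the label of node $i$. Let $\mu,\nu\in\mathbb R^d$ be orthogonal vectors of equal norm. With independent standard Gaussian vectors $g_i$, the features are
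$$X_i=\eta_i\mu+\sigma g_i\ \text{ if } s_i=-1,\qquad X_i=\eta_i\nu+\sigma g_i\ \text{ if } s_i=1.$$
Distinct nodes are joined independently, with probability $p$ if their labels agree and $q$ otherwise. The adjacency matrix $A$ has $A_{ii}=1$. This is the XOR-CSBM of [5]. We write $N_i=\{j:A_{ij}=1\}$, $\deg(i)=|N_i|$ and $D=\mathrm{diag}(\deg(i))$, and set
$$\gamma=\|\mu-\nu\|_2,\quad \Delta=\frac{n(p+q)}2,\quad \Gamma=\frac{p-q}{p+q},\quad I_G=\frac{\Delta\Gamma^2}{2},\quad I_F=\frac{\gamma^2}{8\sigma^2}.$$
The last two quantities measure the information about one label in the graph and in the features.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=e^{\mathrm{tow}(m)}$. Then $\log^*n=\min\{m:\mathrm{tow}(m)\ge n\}$. The following is assumed throughout.

**Assumption 1.** The degree satisfies $\Delta=\Omega(\log^2n)$ and $\log\Delta=o(\log n/\log^*n)$. The features satisfy $\gamma/\sigma=\Omega(1)$ and $\gamma/\sigma\le\sqrt\Delta/\log\Delta$.

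Since $\sqrt\Delta/\log\Delta\gg\sqrt{\log n}$, this includes features that can be classified perfectly without the graph.

### 2.2 Network architecture

We use the architecture of [5]. Starting from $H^{(0)}=X$,
$$f^{(l)}=(D^{-1}A)^{k_l}H^{(l-1)}W^{(l)}+b^{(l)},\qquad H^{(l)}=\mathrm{ReLU}(f^{(l)}),\qquad l\in[L].$$
The prediction at node $i$ is the sign of $f_i^{(L)}$, and the number of convolutions is $K=\sum_lk_l$. The number of layers, the widths and the weights are arbitrary. They may depend on the model parameters, but not on the sample being classified. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3 Results

Fix $\epsilon\in(0,1)$.

### 3.1 The baseline

We first locate the threshold for classifiers that can see individual features.

**Theorem 1.**

1. *If $I_G+I_F\le(1-\epsilon)\log n$, then every classifier based on $(A,X)$ misclassifies at least $n^{\epsilon-o(1)}$ nodes in expectation. For networks with $K=O(\log^*n)$, this bound also holds w.h.p.*
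2. *If $I_G+I_F\ge(1+\epsilon)\log n$ and $I_F\ge\epsilon\log n$, then some network with $k_1=0$ and $K=2$ classifies all nodes w.h.p. If $I_F\ge(1+\epsilon)\log n$, then $K=0$ suffices.*

The additive form of the threshold is the one familiar from [2, 18].

### 3.2 Undoing a convolution in the first layer

The next theorem is our main result.

**Theorem 2.**

1. *If $I_G\le(1-\epsilon)\log n$, then every network with $k_1\ge1$ and $K\le2\log^*n-9$ misclassifies at least $n^{1-o(1)}e^{-I_G}\ge n^{\epsilon-o(1)}$ nodes w.h.p.*
2. *If $I_G\ge(1+\epsilon)\log n$, then some network with $k_1=1$ and $K=6$ classifies all nodes w.h.p.*
3. *If $I_G+I_F\ge(1+\epsilon)\log n$, then some network with $k_1=1$ and $K\le2\log^*n+C_\epsilon$ classifies all nodes w.h.p. The constant $C_\epsilon$ depends only on $\epsilon$.*

*The networks in parts two and three can be chosen with $n^{o(1)}$ hidden neurons. Alternatively, with no bound on the width, they can be chosen with one convolution in every hidden layer and none in the output layer.*

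The bound in part one does not involve $I_F$, so strong features do not help such a network to classify perfectly. The proof uses only that a prediction depends on nearby edges and on the rows of $D^{-1}AX$ within distance $K-1$. It therefore also covers other activations, and skip connections or neighbourhood attention after the first convolution.

### 3.3 Placement and number of convolutions

Theorems 1 and 2 give the following comparison.

**Corollary 2.1.** *Let $I_G=\alpha\log n$ and $I_F=\beta\log n$ for constants with $0\le\alpha<1<\alpha+\beta$. The least number of convolutions that gives perfect classification w.h.p. is at most $2$ if $k_1=0$, and is $2\log^*n+O(1)$ if $k_1\ge1$.*

The leading term is the same for all $\alpha<1$, and the count drops to at most six when $\alpha>1$. Since $\log^*n$ grows very slowly, this is a purely asymptotic statement. The same mechanism can be quantified exactly for small $K$. With $Z\sim\mathcal N(0,1)$, define
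$$\lambda_0=0,\qquad \frac1{\lambda_{m+1}}=1-\mathbb E\tanh^2\!\big(\lambda_m+\sqrt{\lambda_m}\,Z\big).$$

**Theorem 3.** *Let $p=q$ and $\gamma/\sigma\to\infty$. Fix $K\ge1$ and put $t=\lfloor K/2\rfloor$. Over networks with $k_1\ge1$ and at most $K$ convolutions, the infimum of the expected fraction of misclassified nodes converges to*
$$2\,\Phi(\sqrt{\lambda_t})\,\Phi(-\sqrt{\lambda_t}),$$
*where $\Phi$ is the standard Gaussian distribution function.*

Evaluating the formula numerically gives these rounded values.

| $K$ | 1 | 2, 3 | 4, 5 | 6, 7 | 8, 9 |
|---|---|---|---|---|---|
| $\lambda_t$ | 0 | 1 | 2.22 | 4.99 | 25.8 |
| Best error | 50% | 26.7% | 12.7% | 2.5% | $4\cdot10^{-7}$ |

### 3.4 Proof sketch

The feature of a node appears in about $\Delta$ neighbourhood sums, each with about $\Delta$ other terms. Suppose those terms have been estimated with mean squared error $\tau$. Subtracting the estimates and averaging the sums returns the feature plus noise of variance about $\tau$. The mixture means are discrete, so rounding identifies the mean with error $e^{-c/\tau}$. Each such round costs two convolutions and exponentiates the precision. This leads to $2\log^*n$.

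For the lower bound, we reveal all other labels to the classifier. The signs $\eta_j$ remain unknown, because the graph says nothing about them. If each sign two steps away stays hidden with probability $\delta$, then each neighbouring sum contains about $\delta\Delta$ hidden signs. All these sums together leave the central node hidden with probability at least $e^{-C/\delta}$.

Two obstacles remain. The Gaussian noise in different sums is correlated, and the parity of a sum could reveal a label. We extract independent noise from each sum and show that it hides the parity.

## 4 Conclusion and future work

On the XOR-CSBM, a convolution in the first layer leaves the threshold for perfect classification unchanged. Its cost is in depth, which we have determined up to an additive constant.

We have not optimized that constant, and our positive results concern the existence of weights rather than training. The proofs need tree-like neighbourhoods, so they do not cover polynomial degrees. The lower bound also needs some noise: when $\sigma=0$, the parity of a sum reveals one label to anyone who knows the others. Both regimes remain open.

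## References

[1] E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

[2] E. Abbe, J. Fan, K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.*, 2022.

[3] A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.

[4] A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. *ICML*, 2021.

[5] A. Baranwal, K. Fountoulakis, A. Jagannath. Effects of graph convolutions in multi-layer networks. arXiv:2204.09297.

[6] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.

[7] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[8] J. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

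[9] Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.

[10] B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786.

[11] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

[12] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[13] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[14] A. Montanari, D. Tse. Analysis of belief propagation for non-linear problems: the example of CDMA. arXiv:cs/0602028.

[15] E. Mossel, J. Neeman, A. Sly. Consistency thresholds for the planted bisection model. *STOC*, 2015.

[16] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory A*, 1997.

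[17] H. Usami, M. Tsukamoto, K. Hashiguchi. Invertible graph aggregation can increase ReLU readout width. arXiv:2611.02274.

[18] H.-X. Wang, Z. Wang. Optimal exact recovery in semi-supervised learning: a study of spectral methods and graph convolutional networks. arXiv:2412.13754.

[19] R. Wang, A. Baranwal, K. Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987.

[20] X. Wu, Z. Chen, W. Wang, A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*, 2023.

[21] M. Zaheer et al. Deep sets. *NeurIPS*, 2017.

[22] J. Zhu et al. Beyond homophily in graph neural networks: current limitations and effective designs. *NeurIPS*, 2020.

## A Proofs

### A.1 Assumptions and notation

We take $n$ large. Assumption 1 gives $(C\Delta)^{O(\log^*n)}=n^{o(1)}$ for every constant $C$.

Put $\rho=2I_F$, and define $x_j\in\mathbb R^2$ by
$$x_j^{(1)}=2\langle X_j,\nu+\mu\rangle/\gamma^2,\qquad x_j^{(2)}=2\langle X_j,\nu-\mu\rangle/\gamma^2.$$
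Then $x_j=\xi_j+\zeta_j$, where $\xi_j=(\eta_j,\eta_js_j)$ and $\zeta_j\sim\mathcal N(0,I_2/\rho)$. The other coordinates of $X_j$ are independent noise, and we ignore them. Given $(A,s)$ and a coordinate $c$, the variables $x_j^{(c)}$ are i.i.d. and symmetric. Write
$$S_j=\sum_{u\in N_j}x_u,\qquad y_j=S_j/\deg(j).$$

The *view* $\mathcal V(i,r)$ is the graph, rooted at $i$, formed by the non-loop edges that have an endpoint at distance less than $r$ from $i$. In a rooted tree, $\mathrm{ch}(v)$ is the set of children of $v$, and $d_v=|\mathrm{ch}(v)|$.

Two laws have *overlap* $\mathrm{ov}=\int\min(dP,dQ)$ and *affinity* $\mathrm{aff}=\int\sqrt{dP\,dQ}$. Neither decreases under *garbling*, that is, applying the same Markov kernel to both laws. Affinity is multiplicative over independent observations, and $\mathrm{ov}\ge\mathrm{aff}^2/2$. The least error in testing two equally likely hypotheses is $\mathrm{ov}/2$.

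A real random variable $w$ is *$\tau$-small* if $\mathbb Ee^{\theta w}\le e^{\tau\theta^2/2}$ for all $|\theta|\le\log^{4/3}n$. This implies $\mathbb Ew=0$ and $\mathbb Ew^2\le\tau$.

### A.2 Elementary results

**Proposition A.1 (Local structure).** *With probability $1-n^{-\omega(1)}$, every node has $(1+\Gamma+o(1))\Delta/2$ neighbours in its own class and $(1-\Gamma+o(1))\Delta/2$ in the other. For fixed $i$ and $R=O(\log^*n)$, the view $\mathcal V(i,R)$ contains a cycle with probability at most $n^{-1+o(1)}$, and more than one with probability at most $n^{-2+o(1)}$.*

*Proof.* The first claim is the Chernoff bound with deviation $\Delta\log^{-1/4}n$. For the second, suppose the view has $j\in\{1,2\}$ edges outside a breadth-first tree. These edges and the tree paths to their endpoints form a connected graph containing $i$, with $v\le4R+1$ nodes and $v-1+j$ edges. The expected number of such graphs is at most
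$$\sum_{v\le 4R+1}\binom n{v-1}v^{v-2+2j}(2\Delta/n)^{v-1+j}=n^{-j+o(1)}.\qquad\square$$

Choose $R=O(\log^*n)$ larger than all radii used below. Let $\mathcal G$ be the event that the degree estimates hold and every $\mathcal V(i,R)$ has at most one cycle. It holds w.h.p.

On $\mathcal G$, obtain a tree $\mathcal T(i,r)$ from $\mathcal V(i,r)$ by deleting the component of $\mathcal V(i,r)-i$ that meets the cycle, if there is one. This removes at most two neighbours of $i$. For a remaining node $a\ne i$ of depth less than $r$, the set $N_a$ consists of $a$, its parent and its children.

Let $M_i=\sum_{j\ne i}A_{ij}s_j$, and let $s_{-i}$ denote all labels except $s_i$.

**Lemma A.2 (Information in the edges).**

1. *We have $\mathbb Ee^{-\Gamma s_iM_i}\le e^{-(1-1/n)I_G}$.*
2. *Let $I_G\le(1-\epsilon)\log n$. Suppose that, for $(A,s_{-i})$ outside a set of probability $n^{-1+o(1)}$, the laws of an observation $Y$ given $(A,s_{-i})$ and $s_i=\pm1$ have overlap at least $\delta$. Then every function of $(A,Y)$ differs from $s_i$ with probability at least $\delta e^{-I_G}n^{-o(1)}$.*

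*Proof.* Since $p,q=(1\pm\Gamma)\Delta/n$, the expectation in part one is
$$\Big(1+\tfrac\Delta n(\cosh\Gamma-1-\Gamma\sinh\Gamma)\Big)^{n-1}.$$
Now use $\cosh\Gamma-1-\Gamma\sinh\Gamma\le-\Gamma^2/2$.

In part two, $\Gamma=o(1)$. Let $P_\pm$ be the laws of $(A,s_{-i})$ given $s_i=\pm1$. Their affinity is
$$\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^{n-1}=e^{-(1+o(1))I_G},$$
and their log-likelihood ratio is
$$\ell=\sum_{j\ne i}s_j\Big(A_{ij}\log\frac pq+(1-A_{ij})\log\frac{1-p}{1-q}\Big).$$
Under the law $\tilde P\propto\sqrt{P_+P_-}$, the summands are independent and centred, so $\tilde{\mathbb E}\ell^2=O(I_G)$. Jensen's inequality gives
$$\mathrm{ov}(P_+,P_-)=\mathrm{aff}(P_+,P_-)\,\tilde{\mathbb E}e^{-|\ell|/2}\ge e^{-I_G}n^{-o(1)}.$$
Hence the two laws of $(A,s_{-i},Y)$ have overlap at least $\delta(e^{-I_G}n^{-o(1)}-n^{-1+o(1)})$. The subtracted term is negligible. $\square$

**Lemma A.3 (Concentration of the number of errors).** *Let $\mathcal E$ be the number of nodes misclassified by a network with $K=O(\log^*n)$. If $\mathbb E\mathcal E\ge n^{\Omega(1)}$, then $\mathcal E\ge\mathbb E\mathcal E/2$ w.h.p.*

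*Proof.* Generate the data from independent node variables $(s_j,\eta_j,g_j)$ and uniform variables $U_{jk}$, placing an edge when $U_{jk}$ is below its probability. Let $\bar A$ be the larger graph of pairs with $U_{jk}\le2\Delta/n$. Let $\mathcal E_j$ count the errors within distance $K$ of $j$ in $\bar A$.

Resampling node $j$ decreases $\mathcal E$ by at most $\mathcal E_j$. Resampling $U_{jk}$ decreases it by at most $\mathcal E_j+\mathcal E_k$, and has no effect unless the old or new value is at most $2\Delta/n$.

Except with probability $n^{-\omega(1)}$, all degrees of $\bar A$ are at most $3\Delta$. In that case $\sum_j\mathcal E_j^2\le(3\Delta+1)^{2K}\mathcal E$. The Efron–Stein inequality [7, Theorem 3.1] bounds the variance by the expected sum of squared decreases, so
$$\operatorname{Var}\mathcal E\le11\Delta(3\Delta+1)^{2K}\,\mathbb E\mathcal E+o(1)=n^{o(1)}\mathbb E\mathcal E.$$
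Chebyshev's inequality finishes the proof. $\square$

**Lemma A.4 (Shifting a sum of signs).** *Let $W$ be the sum of $N$ independent uniform signs and an independent $\mathcal N(0,\log\Delta)$ variable. For $j\in\{1,2\}$,*
$$\mathrm{aff}(W,W+j)\ge1-\frac1{N+1}-\Delta^{-2}.$$

*Proof.* Let $b_k=2^{-N}\binom Nk$ and $J\sim\mathrm{Bin}(N+1,\frac12)$. Adding the Gaussian is a garbling, so
$$1-\mathrm{aff}(W,W+2)\le\frac12\sum_{k=0}^{N+1}\frac{(b_k-b_{k-1})^2}{b_k+b_{k-1}}=\mathbb E\Big(\frac{N+1-2J}{N+1}\Big)^2=\frac1{N+1}.$$

For $j=1$, let $f$ be the density of $W+N$ and $\varphi$ the density of the Gaussian. Put
$$f_u(k)=f(u+2k)=\sum_lb_{k-l}\varphi(u+2l).$$
The ratio $f_{u+1}(k)/f_u(k)$ is an average of $\varphi(u+1+2l)/\varphi(u+2l)$, which decreases in $l$. The weights are proportional to $b_{k-l}\varphi(u+2l)$. Since $(b_k)$ is log-concave, they increase with $k$ in likelihood ratio order. Thus $f_{u+1}/f_u$ is non-increasing in $k$, and likewise $f_{u-1}/f_u$ is non-decreasing.

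Let $m_u=\sum_kf_u(k)$. Chebyshev's association inequality with weights $f_u$, followed by Cauchy–Schwarz, gives
$$m_u\sum_k\sqrt{f_{u-1}f_{u+1}}\le\sum_k\sqrt{f_{u-1}f_u}\,\sum_k\sqrt{f_uf_{u+1}}\le\sqrt{m_{u-1}m_u}\,\sum_k\sqrt{f_uf_{u+1}}.$$
By Poisson summation, $m_u=\sum_l\varphi(u+2l)=\frac12+O(\Delta^{-\pi^2/2})$. Integrating over $u\in[0,2)$ yields $\mathrm{aff}(W,W+1)\ge(1-\Delta^{-2})\,\mathrm{aff}(W,W+2)$. $\square$

The architecture has no skip connections, so a node loses its state at each convolution. The next lemma shows that it can still run a local algorithm.

**Lemma A.5 (Realizing local rules).** *Consider a $\pm1$-valued rule whose input is the view $\mathcal V(i,r)$, $r\ge1$, with each node $j$ marked by $y_j$ rounded to $b=\lceil4\log_2n\rceil$ binary places.*

1. *Some network with $k_1=1$ and $K=r+2$ evaluates the rule at all nodes w.h.p. It can be chosen with $n^{o(1)}$ hidden neurons if the rule runs in polynomial time. Alternatively, it can be chosen with $k_1=\dots=k_{L-1}=1$ and $k_L=0$.*
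2. *If $r\ge2$, then $K=r+1$ suffices at the nodes for which $\mathcal V(i,R)$ is a tree.*
3. *If the marks are the rounded $x_j$, then $k_1=0$ and $K=r+1$ suffice at all nodes.*

*Proof.* Work on $\mathcal G$.

*Rounding.* Given $(A,s,\eta)$, each coordinate of $y_j$, and of $y_j-y_{j'}$ for $j\ne j'$, is Gaussian with variance at least $1/n$. So w.h.p. the marks are distinct, and all coordinates lie in $[-n,n]$ at distance at least $2^{-3b}$ from the rounding grid. We use the marks as names of the nodes.

The first layer provides $y_j$. A comparison with a known gap is a difference of two ReLUs, so layers without convolutions can extract the digits of the mark. Such layers can also evaluate any Boolean circuit, with polynomial overhead.

*One convolution transmits a set.* Suppose each node holds an integer $\omega$. It sends the binary digits of $\omega,\omega^2,\dots,\omega^{\lceil4\Delta\rceil}$ in separate channels. The averages received by $j$ have denominators at most $2\Delta$, so comparisons identify them exactly. They give the first $\lceil4\Delta\rceil$ moments of the integers held in $N_j$.

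By the Vandermonde determinant, these moments determine the set of those integers. It can be found in polynomial time: for each possible degree, apply Newton's identities, find the integer roots, and check the moments.

*Reconstructing the view.* Let $\omega_1(j)$ be the name of $j$, and let $\omega_{m+1}(j)=\{\omega_m(u):u\in N_j\}$. This state has $n^{o(1)}$ bits and is available after $m$ convolutions. In particular, $\omega_3(j)=\{N_u:u\in N_j\}$.

For distinct $u,u'\in N_j\setminus\{j\}$ we have $N_u\cap N_{u'}=\{j\}$, with at most one exceptional pair. Hence $j$ is the only name in all members of $\omega_3(j)$. Also, $N_j$ is the only member that shares at least two names with every other member. So $\omega_3(j)$ determines $\omega_1(j)$ and $\omega_2(j)=N_j$. Applying this elementwise, $\omega_{m+1}(j)$ determines $\omega_m(j)$ for all $m\ge2$.

Thus $\omega_{r+2}(i)$ determines $i$ and all pairs $(j,N_j)$ with $j$ within distance $r-1$. This is the view $\mathcal V(i,r)$. In a tree, $N_u\cap N_j=\{u,j\}$ identifies the owner of every member of $\omega_3(j)$, which gains one level and proves part two. For part three, use the rounded $x_j$ as names and omit the first convolution.

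Finally, the node-wise map following each convolution is continuous. It can be approximated uniformly on compact sets by a network with one hidden ReLU layer [12]. The outputs are $\pm1$ w.h.p., so accurate approximations preserve their signs. Merging consecutive affine maps gives the alternative form in part one. $\square$

Each rule below is the sign of a statistic that is $n^{1+o(1)}$-Lipschitz in the marks on $[-n,n]$. Rounding, and arithmetic with $O(\log n)$ digits, change it by $o(1)$. We therefore analyse the unrounded statistics.

Define
$$h(z)=\tfrac12\big(|z^{(1)}+z^{(2)}|-|z^{(1)}-z^{(2)}|\big),\quad \chi(u)=\max(-1,\min(1,2u)),\quad \kappa=\max\Big(\frac1\rho,\frac1{4\log n}\Big).$$
Up to scale, $h$ is the Bayes classifier statistic of [5]. Since $h(z)=\mathrm{sgn}(z^{(1)}z^{(2)})\min_c|z^{(c)}|$, we have
$$s_jh(z)\ge\min_c\xi_j^{(c)}z^{(c)}.\tag{1}$$
Let $w$ be $\tau$-small with $\tau\ge\kappa$, and independent of $x_j^{(c)}$. The Chernoff bound with $\theta=1/(4\tau)$ gives
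$$\Pr\big[|x_j^{(c)}+w-\xi_j^{(c)}|>\tfrac12\big]\le2e^{-1/(16\tau)}.\tag{2}$$

**Lemma A.6 (The final vote).** *Let $I_G+I_F\ge(1+\epsilon)\log n$ and $I_F\ge\frac\epsilon2\log n$. On $\mathcal G$, suppose each node $i$ has a set $C_i\subseteq N_i\setminus\{i\}$ omitting at most two neighbours, and estimates $z_v=x_v+w_v$ for $v\in C_i\cup\{i\}$. Given $(A,s)$, assume that each $w_v^{(c)}$ is $(\epsilon\kappa/4)$-small and independent of $x_v$, and that the $z_a$, $a\in C_i$, are independent. Put*
$$F_i=\frac{h(z_i)}\kappa+\Gamma\sum_{a\in C_i}\chi(h(z_a)).$$
*Then w.h.p. $s_iF_i\ge1$ for all $i$.*

*Proof.* By (1) and (2), $\chi(h(z_a))\ne s_a$ with conditional probability at most $4n^{-\epsilon/16}$. These events are independent and $|C_i|=n^{o(1)}$. So at most $O_\epsilon(1)$ of them occur, except with probability $n^{-2}$. Outside this exception, $F_i=h(z_i)/\kappa+\Gamma M_i+O_\epsilon(1)$.

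By (1) and $1/\kappa\le4\log n$, on $\mathcal G$ we have
$$\mathbb E\big[e^{-s_ih(z_i)/\kappa}\mid A,s\big]\le2\exp\Big(-\frac1\kappa+\frac{1+\epsilon/4}{2\kappa}\Big)\le2n^{\epsilon/2}e^{-\min(I_F,\,2\log n)}.$$
Combine this with Lemma A.2(1) and Markov's inequality. For any constant $C$,
$$\Pr\big[\mathcal G,\ s_i(h(z_i)/\kappa+\Gamma M_i)\le C\big]\le n^{-1-\epsilon/2+o(1)}.$$
A union bound over $i$ completes the proof. $\square$

### A.3 Proof of Theorem 1

For part one, condition on $(A,s_{-i})$ and reveal $\eta_i$. Then only $x_i^{(2)}$ depends on $s_i$, and its two laws have overlap $2\Phi(-\sqrt\rho)\ge e^{-I_F}n^{-o(1)}$. Apply Lemmas A.2(2) and A.3.

For part two, apply Lemma A.6 with $w_v=0$ and $C_i=N_i\setminus\{i\}$, and then Lemma A.5(3) with $r=1$. For the last claim, (1) gives $\Pr[s_ih(x_i)\le0]\le2e^{-I_F}$, and $h$ is a two-layer network. $\square$

### A.4 Proof of Theorem 2 part one

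Fix a root $i$ and $K\le2\log^*n$. Call $A$ *typical* if $\mathcal V(i,K)$ is a tree in which every node of depth less than $K$ has $(1+o(1))\Delta$ children. Let $B$ be the set of those nodes. Call $(A,s_{-i})$ typical if, in addition, each node of $B$ has at least $\Delta/3$ children in each class. Since $\Gamma=o(1)$, Proposition A.1 shows that this fails with probability at most $n^{-1+o(1)}$.

A network with $k_1\ge1$ and at most $K$ convolutions predicts $s_i$ from $A$ and $(S_v)_{v\in B}$. We first make the noise in these sums independent.

**Lemma A.7.** *For typical $A$, the observation $(S_v)_{v\in B}$ is a garbling of*
$$O_v^\pm=\sum_{j\in N_v:\ s_j=\pm1}\eta_j+G_v^\pm,\qquad v\in B,$$
*where the $G_v^\pm$ are i.i.d. $\mathcal N(0,\log\Delta)$ and independent of $(s,\eta)$.*

*Proof.* The vectors $\frac12(S_v^{(1)}\pm S_v^{(2)})_{v\in B}$ equal the displayed sums of signs plus two independent Gaussian vectors. Each has covariance $A_BA_B^\top/(2\rho)$, where $A_B$ consists of the rows indexed by $B$. It suffices to show that this matrix dominates $(\log\Delta)I$.

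Let $f$ be supported on $B$, and let $f_k$ be its restriction to depth $k$. At a node of depth $k+1\le K$, the vector $Af$ is the sum of $f$ over the parent, the node and its children. The triangle and Cauchy–Schwarz inequalities give
$$(1-o(1))\sqrt\Delta\,\|f_k\|\le\|Af\|+\|f_{k+1}\|+(1+o(1))\sqrt\Delta\,\|f_{k+2}\|.$$
Since $f_K=f_{K+1}=0$, downward induction yields $\|f_k\|\le4^{K-k}\|Af\|/\sqrt\Delta$. Hence $\|Af\|^2\ge\Delta\|f\|^2/(2\cdot16^K)$.

By Assumption 1, $\rho\le\Delta/(4\log^2\Delta)$. The least eigenvalue of the covariance is therefore at least $16^{-K}\log^2\Delta$. This exceeds $\log\Delta$, because $16^K=o(\log\log n)$. $\square$

**Lemma A.8.** *Let $t=\lfloor K/2\rfloor$, $\delta_0=\frac12$ and $\delta_{m+1}=e^{-50/\delta_m}$. Suppose $\delta_t\ge1/\log n$. Given a typical pair $(A,s_{-i})$, the laws of $(O_v^\pm)_{v\in B}$ under $s_i=1$ and $s_i=-1$ have overlap at least $\delta_t$.*

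*Proof.* Reveal $\eta_i$ and the signs $\eta_a$ at odd depths. These are independent of $s_i$. After subtracting the odd-depth signs, the observations for class $c\in\{\pm1\}$ become
$$\eta_v\mathbf 1\{s_v=c\}+G_v^c\tag{3}$$
at a node $v$ of even depth, and
$$\eta_v\mathbf 1\{s_v=c\}+\sum_{u\in\mathrm{ch}(a):\ s_u=c}\eta_u+G_a^c\tag{4}$$
at a child $a$ of $v$.

Each node $v$ of even depth has one unknown bit, namely $s_i$ at the root and $\eta_v$ elsewhere. Let $\mathcal O_v$ collect the observations at $v$ and its descendants. We claim that, at depth $2(t-m)$, the two laws of $\mathcal O_v$ given this bit have overlap at least $\delta_m$.

For $m=0$, the children of $v$ lie outside $B$. Thus $\mathcal O_v$ contains at most (3), whose overlap is $1-o(1)$.

Assume the claim for $m<t$, and let $v$ have depth $2(t-m-1)$. For a grandchild $u$, the two laws of $\mathcal O_u$ share a common component of mass $\delta_m$. So $\mathcal O_u$ is a garbling of the observation that erases $\eta_u$ with probability $\delta_m$ and otherwise reveals it. The subtrees are independent, so we may replace every $\mathcal O_u$ by this more informative observation.

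The erasure pattern and the revealed signs are independent of the bit at $v$. Given them, (4) contains $N$ unknown uniform signs, where $N\sim\mathrm{Bin}(n',\delta_m)$ with $n'\ge\Delta/3$. Changing the bit at $v$ shifts (4) by an integer of size at most two. Since $\mathbb E\frac1{N+1}\le\frac1{(n'+1)\delta_m}$, Lemma A.4 bounds the affinity of this observation, together with its erasure data, below by
$$1-\frac4{\Delta\delta_m}\ge e^{-8/(\Delta\delta_m)}.$$
Here we used $\Delta\delta_m\ge\Delta/\log n\to\infty$.

There are at most $3\Delta$ pairs $(a,c)$, and their observations are independent given the bit. The affinity of (3) is $1-o(1)$. The total overlap is therefore at least $(\frac12-o(1))e^{-48/\delta_m}\ge\delta_{m+1}$. Taking $m=t$ proves the lemma. $\square$

To finish, put $u_m=100/\delta_m$. Then $u_0=200\le\mathrm{tow}(3)$ and $u_{m+1}=100e^{u_m/2}\le e^{u_m}$. If $K\le2\log^*n-9$, then $t\le\log^*n-5$, so
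$$1/\delta_t\le\mathrm{tow}(t+3)\le\mathrm{tow}(\log^*n-2)<\log n.$$
By Lemmas A.7, A.8 and A.2(2), each node is misclassified with probability at least $e^{-I_G}n^{-o(1)}$. Lemma A.3 gives the result. $\square$

### A.5 Proof of Theorem 2 part two

Condition on $(A,s)\in\mathcal G$. For a node $u$ at depth two in $\mathcal T(i,4)$, define
$$Q_u=\frac1{d_u(d_u-1)}\sum_{\substack{a,a'\in\mathrm{ch}(u)\\a\ne a'}}S_a^{(1)}S_{a'}^{(2)}.$$
We predict the sign of $F_i=\sum_uQ_u$. By Lemma A.5, six convolutions suffice for this rule.

Since $N_a\cap N_{a'}=\{u\}$, we have $\mathbb EQ_u=s_u$. The $Q_u$ depend on disjoint subtrees, so they are independent. The variables $d_u^{-1}\sum_aS_a^{(c)}$ and $d_u^{-1/2}S_a^{(c)}$ have bounded sub-Gaussian norms. Writing the double sum as a product minus its diagonal shows that $Q_u$ has bounded sub-exponential norm. By Bernstein's inequality, except with probability $n^{-2}$,
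$$F_i=\sum_{a\in N_i\setminus\{i\}}\ \sum_{u\notin N_i}A_{au}s_u+O(\Delta\sqrt{\log n}).$$
The error term also absorbs the $O(\Delta)$ terms lost in pruning.

Now condition only on $s$ and $N_i$. We may assume $|N_i|\le2\Delta$ and $|\sum_js_j|\le n^{2/3}$. The double sum has independent terms and variance $O(\Delta^2)$. Since $\mathbb EA_{au}=(1+\Gamma s_as_u)\Delta/n$, its mean is $\Delta\Gamma M_i+o(1)$. A second use of Bernstein's inequality shows that w.h.p., for all $i$,
$$s_iF_i=\Delta\Gamma s_iM_i+O(\Delta\sqrt{\log n}).$$
By Lemma A.2(1), $\Pr[\Gamma s_iM_i\le\frac\epsilon2\log n]\le n^{-1-\epsilon/2+o(1)}$. Hence w.h.p. $s_iF_i\ge1$ for all $i$. $\square$

### A.6 Proof of Theorem 2 part three

If $I_F<\frac\epsilon2\log n$, part two applies with $\epsilon/2$. So assume $I_F\ge\frac\epsilon2\log n$, which gives $\kappa=\Theta(1/\log n)$.

Condition on $(A,s)\in\mathcal G$ and work in $\mathcal T(i,2t+1)$, with $t$ chosen below. We treat the two coordinates separately and drop the index $c$. Let $\psi_0=0$, and let $\psi_1,\psi_2,\dots$ be odd functions with $|\psi_m(z)|\le1+|z|$. Starting from $z^0=0$, define
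$$z_v^{m+1}=\frac1{d_v}\sum_{a\in\mathrm{ch}(v)}\Big(S_a-\sum_{u\in\mathrm{ch}(a)}\psi_m(z_u^m)\Big)\tag{5}$$
for nodes $v$ with at least $2(m+1)$ levels below them. Put $e_u^m=x_u-\psi_m(z_u^m)$. Then $z_v^{m+1}=x_v+w_v^{m+1}$, where
$$w_v^{m+1}=\frac1{d_v}\sum_{a\in\mathrm{ch}(v)}\Big(x_a+\sum_{u\in\mathrm{ch}(a)}e_u^m\Big).\tag{6}$$
Each $e_u^m$ is an odd function of the features in the subtree of $u$. So the terms in (6) are symmetric, mutually independent, and independent of $x_v$.

**Lemma A.9.** *Suppose $\mathbb E(e_u^m)^2\le\tau$ for all $u$, and either $m=0$ or all $w_u^m$ are $2$-small. Then all $w_v^{m+1}$ are $((1+o(1))\tau+o(\kappa))$-small, uniformly in $m$.*

*Proof.* We have $|e_u^m|\le1+2|x_u|+|w_u^m|$ for $m\ge1$, and $e_u^0=x_u$. Thus $\mathbb E\exp|e_u^m|\le C$ for a constant $C$. For $|\vartheta|\le1$, symmetry gives
$$\mathbb E\exp(\vartheta e_u^m)\le1+\tau\vartheta^2/2+C\vartheta^4,\qquad\mathbb E\exp(\vartheta x_a)\le1+C\vartheta^2.$$
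Take $\vartheta=\theta/d_v$ with $|\theta|\le\log^{4/3}n$, and multiply over the terms of (6):
$$\log\mathbb E\exp(\theta w_v^{m+1})\le\frac{\theta^2}2\Big((1+o(1))\tau+O(\theta^2/\Delta^2)+O(1/\Delta)\Big).$$
The last two terms are $O(\log^{-4/3}n)=o(\kappa)$. $\square$

We choose the functions $\psi_m$ in three phases.

*Phase one: reaching a small constant.* For $0\le m<512$, let $\psi_m(z)=\frac m{m+1}z$. Then $e^0=x$, and $e^m=(x-mw^m)/(m+1)$ for $m\geq1$. By induction and Lemma A.9, $w^m$ is $\frac{1+o(1)}m$-small. In particular, $w^{512}$ is $\frac1{256}$-small.

*Phase two: repeated rounding.* Take $\psi_m=\chi$. Suppose $w^m$ is $\tau$-small with $\kappa\le\tau\le\frac1{256}$. We have $e^m=\zeta+\xi-\chi(z^m)$, and (2) gives
$$\mathbb E(\xi-\chi(z^m))^2\le8e^{-1/(16\tau)}.\tag{7}$$
Thus $\mathbb E(e^m)^2\le2\kappa+16e^{-1/(16\tau)}$. By Lemma A.9, $w^{m+1}$ is $\tau'$-small with
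$$\tau'=\max\big(5\kappa,\ 40e^{-1/(16\tau)}\big).$$
Put $u=1/(32\tau)\ge8$. Unless $\tau'=5\kappa$, we have $1/(32\tau')=e^{2u}/1280\ge e^u$. So after at most $\log^*n$ rounds, the noise is $5\kappa$-small.

*Phase three: removing the Gaussian interference.* For $j=0,1,\dots,\lceil4/\epsilon\rceil$ in turn, use $\psi(z)=(\chi(z)+jz)/(j+1)$. The error is
$$x-\psi(z)=\frac{\zeta-jw}{j+1}+\frac{\xi-\chi(z)}{j+1}.$$
By (7), the last term has second moment $o(\kappa)$. Suppose $j=0$, or $w$ is $(1+o(1))\kappa/j$-small. Then the first term has second moment at most $(1+o(1))\kappa/(j+1)$. By Lemma A.9, the next noise is $(1+o(1))\kappa/(j+1)$-small. At the end of this phase it is $(\epsilon\kappa/4)$-small.

The total number of rounds is $t\le\log^*n+513+\lceil4/\epsilon\rceil$. The estimates $z^t$ at the root and its children satisfy Lemma A.6, since the children use disjoint subtrees. The resulting rule runs in polynomial time. Lemma A.5 realizes it with $2t+3$ convolutions. $\square$

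### A.7 Proof of Theorem 3

Since $p=q$, all the signs $\xi_j^{(c)}$ are i.i.d. and independent of $A$. Fix $i$ and condition on a graph in $\mathcal G$ for which $\mathcal V(i,R)$ is a tree. All estimates below are uniform over such graphs.

*Upper bound.* The case $t=0$ is trivial. Otherwise, start from $z_v^1=\sum_{a\in\mathrm{ch}(v)}y_a$. This equals $(1+o(1))x_v$ plus independent noise that converges in law to $\mathcal N(0,1)$. Continue with (5), using $\psi_m(z)=\tanh(\lambda_mz)$.

Suppose $(\xi_u,z_u^m)$ converges in law to $(\xi,\xi+Z/\sqrt{\lambda_m})$. The function $\psi_m$ is the posterior mean in that limit, and $\rho\to\infty$. Hence $\mathbb E(e_u^m)^2\to1/\lambda_{m+1}$. Lyapunov's central limit theorem, applied to (6), gives the same convergence for $m+1$.

The two coordinates of $z_i^t$ are independent, and each has the wrong sign with probability $\Phi(-\sqrt{\lambda_t})+o(1)$. The sign of their product has the stated error.

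This rule uses only the marked view $\mathcal V(i,2t-1)$. For $t\ge2$, Lemma A.5(2) realizes it with $2t$ convolutions. For $t=1$, use $\sum_{a\in N_i}y_a$ instead. It differs from $z_i^1$ by $o(1)$ in probability and is determined by the state $\omega_2(i)$.

*Lower bound.* By Lemma A.7, we may give the classifier the variables $O_v^+\pm O_v^-$. They form two independent systems, one for each coordinate, of the form $\sum_{j\in N_v}\xi_j+\mathcal N(0,2\log\Delta)$. Consider one system. Reveal and subtract the signs and the noise at odd depths.

For $v$ of even depth, let $\mathcal O_v$ collect the remaining observations in its subtree. Let $\Lambda_v$ be half their log-likelihood ratio for $\xi_v$. We claim that, at depth $2(t-m)$,
$$\xi_v\Lambda_v\Rightarrow\mathcal N(\lambda_m,\lambda_m).\tag{8}$$
The observation at $v$ itself contributes $o(1)$ in probability, which proves the case $m=0$.

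Assume (8) for the grandchildren $u$ of $v$, and write $\lambda=\lambda_{m+1}$ and $\bar\xi_u=\tanh\Lambda_u$. At a child $a$ we observe $O_a=\xi_v+W_a$, where $W_a=\sum_{u\in\mathrm{ch}(a)}\xi_u$. Given the $\mathcal O_u$, let $W_a$ have mass function $\pi_a$. Its conditional mean and variance are
$$\bar W_a=\sum_u\bar\xi_u,\qquad V_a=\sum_u(1-\bar\xi_u^2).$$
This branch contributes $\theta_a=\frac12\log\frac{\pi_a(O_a-1)}{\pi_a(O_a+1)}$ to $\Lambda_v$. Put $T_a=\tanh\theta_a$.

By Hoeffding's inequality, except with probability $\Delta^{-\omega(1)}$,
$$V_a=(1+o(1))\Delta/\lambda,\qquad|O_a-\bar W_a|\le\sqrt\Delta\log\Delta.$$
On this event $\theta_a$ is finite, because the support of $\pi_a$ extends at least $V_a/2$ on each side of $\bar W_a$.

We estimate $\theta_a$ by tilting, as in [16]. The law proportional to $\pi_a(w)e^{\theta_aw}$ is that of a sum of independent signs with means $(\bar\xi_u+T_a)/(1+\bar\xi_uT_a)$. It is log-concave on its lattice and has equal masses at $O_a\pm1$, so both points are modes. Darroch's theorem [8] states that every mode of a sum of independent Bernoulli variables is within one of its mean. Therefore
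$$O_a-\bar W_a=T_a\sum_u\frac{1-\bar\xi_u^2}{1+\bar\xi_uT_a}+O(1).$$
The sum is at least $V_a/2$, so $T_a=O(\log\Delta/\sqrt\Delta)$. Substituting this back gives
$$T_a=\frac{O_a-\bar W_a}{V_a}+O\Big(\frac{\log^2\Delta}\Delta\Big).$$

Since $\mathbb E(O_a-\bar W_a)^2=1+\mathbb EV_a$, we obtain $\mathbb ET_a^2=(1+o(1))\lambda/\Delta$. Also $\mathbb E[\xi_vT_a]=\mathbb ET_a^2$, because $T_a$ is the posterior mean of $\xi_v$ given its branch. By sign symmetry, the variables $\xi_vT_a$ are independent. Lindeberg's theorem gives $\sum_a\xi_vT_a\Rightarrow\mathcal N(\lambda,\lambda)$. Finally, $\sum_a|\theta_a-T_a|=O(\log^3\Delta/\sqrt\Delta)$ w.h.p. This proves (8).

The posterior mean of $s_i=\xi_i^{(1)}\xi_i^{(2)}$ is $\tanh\Lambda_i^{(1)}\tanh\Lambda_i^{(2)}$, and the two factors are independent. By (8), the Bayes error is
$$\tfrac12\big(1-(\mathbb E|\tanh\Lambda_i|)^2\big)\ \longrightarrow\ \tfrac12\big(1-(1-2\Phi(-\sqrt{\lambda_t}))^2\big)=2\Phi(\sqrt{\lambda_t})\Phi(-\sqrt{\lambda_t}).$$
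No network with $k_1\ge1$ and at most $K$ convolutions can do better. $\square$
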